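\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\one}{\hat{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdist}{\overset{\mathcal{L}}{=}}

\begin{document}

\title{\Large\textbf{Fractional Partitions and P\'olya-Type Characterizations of the Stable Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
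Let $X_1,\ldots,X_n$ be independent and identically distributed, and let $0<\alpha<2$. A coefficient vector $R$ and a set-partition $\nu$ of $\{1,\ldots,n\}$ determine a linear form $W_\nu$, obtained by merging the coefficients in each block into their $\ell^\alpha$-norm. In the case $\alpha=2$, Bagyan and Richards (2026) characterized the normal distribution by identities $\sum_\nu c_\nu\E\exp(\ii tW_\nu)\equiv0$, and they asked for an extension to the stable laws.

For generic constant $R$, we determine all such identities that involve the one-block partition and characterize the strictly $\alpha$-stable laws. When the one-block partition has coefficient $1$, the condition is that the weights $-\sum_{\nu\ni A}c_\nu$ of the proper subsets $A$ form a fractional partition. No moment, symmetry, or smoothness assumption is made on $X_1$.

The result follows from a necessary and sufficient condition on the complex zeros of a Mellin transform. That condition applies when $\sum_\nu c_\nu|\nu|\neq0$ and $R$ belongs to a class of random vectors whose norm is independent of their direction. For the cumulant identity with generic constant coefficients, we find the exact order to which the characteristic function must be prescribed at the origin. Finally, we show that the identity $(R_1+R_2)X_1\eqdist R_1X_1+R_2X_2$, with $R_1,R_2$ independent and uniform on $(0,1)$, has a solution that is not Cauchy.
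\end{abstract}

\section{Introduction}

P\'olya \cite{Polya} identified the centered normal laws as the finite-variance solutions of $\sqrt2X_1\eqdist X_1+X_2$, where $X_1,X_2$ are independent and identically distributed. Bagyan and Richards \cite{BR} recently embedded this equation in a family of identities
\begin{equation}\label{eq_identity}
\sum_{\nu\in\Pi_n}c_\nu\E\exp\Big(\ii t\sum_{B\in\nu}\|R_B\|X_{\min(B)}\Big)=0,\qquad t\in\R.
\end{equation}
Here $\Pi_n$ is the set of partitions of $\{1,\ldots,n\}$, and $\|R_B\|$ is the Euclidean norm of the coefficients $R_m$, $m\in B$. They assumed that the characteristic function $\psi$ of $X_1$ is analytic and that the $R_m$ are independent with all moments finite. When the $c_\nu$ are the coefficients of the conjugate cumulants of \cite{Richards,Sahi}, they deduced normality from \eqref{eq_identity}. For the ordinary cumulants they did so under $n-2$ further conditions on the Maclaurin coefficients of $\psi$. In \cite[Section 6]{BR} they posed the problem of extending these results to the non-Gaussian stable laws.

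If the Euclidean norm is replaced by the $\ell^\alpha$-norm, $0<\alpha<2$, then every strictly $\alpha$-stable law satisfies \eqref{eq_identity}. The question is whether any other law does. Two classical theories bear on it.

The first concerns the equation $X_1\eqdist\sum_jT_jX_j$ with random weights. It includes the work of Shimizu and Davies \cite{SD} and the solution by Alsmeyer and Meiners \cite{AM} for very general nonnegative weights; see also \cite{KKM,RL}. In that equation $\psi$ is an \emph{average} of products of its dilates, which makes Choquet--Deny theorems and branching martingales available. In \eqref{eq_identity} the average is replaced by a signed combination.

The second is Linnik's theory of two identically distributed linear forms with constant coefficients \cite{Linnik,KLR}. It was supplemented by Zinger \cite{Zinger} and transferred to free probability by Chistyakov and G\"otze \cite{CG}. There both signs occur, but the equation is linear in $\log\psi$, which is generally not so for \eqref{eq_identity}. Particular nonlinear equations arising from random coefficients have been used to characterize the normal, Laplace, hyperbolic secant, and other laws \cite{ZKM,Klebanov}. We know of no earlier criterion that covers \eqref{eq_identity}.

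To see what may happen, take $n=3$, $\alpha=1$, and the conjugate cumulant. The vectors $R=(1,1,2)$ and $R=(1,1,1)$ give, respectively,
\begin{align}
2\psi(4t)+\psi(2t)\psi(t)^2&=2\psi(3t)\psi(t)+\psi(2t)^2,\label{eq_112}\\
2\psi(3t)+\psi(t)^3&=3\psi(2t)\psi(t).\label{eq_111}
\end{align}
We shall find that \eqref{eq_112} characterizes the Cauchy laws, degenerate ones included, and that \eqref{eq_111} does not. This failure is an arithmetic accident. By contrast, the requirement that the form belonging to $1|2|3$ be distributed as a fair mixture of those belonging to $123$ and $12|3$ fails to characterize the Cauchy laws for almost every constant $R$.

Our main result explains this behavior for all identities that, like those of \cite{Polya,BR}, involve the one-block partition. Give that partition the coefficient $1$, and assign to each non-empty proper subset $A$ the weight $w_A=-\sum_{\nu\ni A}c_\nu$. \emph{If all $w_A\ge0$, then \eqref{eq_identity} characterizes the strictly $\alpha$-stable laws for almost every constant $R$. Otherwise, it fails to do so for almost every constant $R$.}

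Underlying this dichotomy is a criterion in terms of the zeros of a Mellin transform $\sigma$. The use of Mellin transforms, and the principle that positivity forces the leading exponent to be real, are due to Linnik. His conditions for the normal law involve only real zeros. In our setting, each complex zero on or to the right of the critical line, other than the zero that corresponds to the stable laws, gives rise to a new probability law. We construct these laws in the manner of Poincar\'e's functions with a multiplication theorem \cite{Poincare}.

Section \ref{sec_criterion} proves the criterion, for a class of random vectors $R$ whose norm is independent of their direction. Section \ref{sec_fractional} derives the dichotomy. Section \ref{sec_cumulant} treats conditions at the origin and some contaminated stable laws. Section \ref{sec_uniform} shows that the restriction on $R$ cannot simply be dropped, and Section \ref{sec_conclusions} lists what remains open.

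\section{A criterion for characterizing the stable distributions}\label{sec_criterion}

Throughout, $n\ge2$ and $0<\alpha<2$. We write $\one$ for the one-block partition and $|\nu|$ for the number of blocks of $\nu$. The real constants $c_\nu$ always satisfy
\begin{equation}\label{eq_c}
c_{\one}=1,\qquad\sum_{\nu\in\Pi_n}c_\nu=0,
\end{equation}
the second condition being \eqref{eq_identity} at $t=0$. The variables $X_1,\ldots,X_n$ are independent, with common characteristic function $\psi$. The vector $R=(R_1,\ldots,R_n)$ is independent of them, and its entries are almost surely non-zero. Define
\[
\|R_B\|=\Big(\sum_{m\in B}|R_m|^\alpha\Big)^{1/\alpha},\qquad P_m=\frac{|R_m|^\alpha}{\|R\|^\alpha},\qquad P_B=\sum_{m\in B}P_m,
\]
where $\|R\|=\|R_{\{1,\ldots,n\}}\|$. From now on \eqref{eq_identity} is read with this definition, and a law of $X_1$ that satisfies it is called a \emph{solution}.

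A law is \emph{strictly $\alpha$-stable} if $\psi(t)=\exp(-\lambda t^\alpha)$, $t\ge0$, for some $\lambda\in\C$; degenerate laws of this form are included. The identity \emph{characterizes} the strictly $\alpha$-stable laws if they are its only solutions.

We call $R$ \emph{admissible} if $\|R\|$ is independent of $P=(P_1,\ldots,P_n)$ and $\E\|R\|^{\ii\tau}\neq0$ for all $\tau\in\R$. Constant vectors are admissible, as are all random vectors of constant norm. So is $R$ if $|R_1|^\alpha,\ldots,|R_n|^\alpha$ are independent gamma variables with a common scale: then $P$ has a Dirichlet distribution and is independent of the gamma variable $\|R\|^\alpha$, and the gamma function has no zeros.

The \emph{symbol} of the identity is
\begin{equation}\label{eq_symbol}
\sigma(s)=\sum_{\nu\in\Pi_n}c_\nu\sum_{B\in\nu}\E P_B^s,\qquad\re s\ge0.
\end{equation}
It is bounded, and it is holomorphic for $\re s>0$. Also $\sigma(1)=0$ and $\sigma(0)=\sum_\nu c_\nu|\nu|$. Consider the condition
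\begin{equation}\label{eq_Z}
\sigma'(1)\neq0,\quad\text{and $\sigma$ has no zero other than $1$ in }\ (0,1)\cup\{s\in\C:\re s\ge1\}.
\end{equation}

\begin{theorem}\label{thm_criterion}
Let $0<\alpha<2$, let \eqref{eq_c} hold, and let $R$ be admissible.
\begin{enumerate}[label=(\roman*),nosep]
\item Every strictly $\alpha$-stable law is a solution.
\item Suppose that \eqref{eq_Z} holds. If $\sigma(0)\ne0$, then every solution is strictly $\alpha$-stable. If $\sigma(0)=0$, the same is true of every solution with $\E|X_1|^p<\infty$ for some $p>0$.
\item Suppose that \eqref{eq_Z} fails. Then there is a solution that is not strictly $\alpha$-stable. It can be chosen symmetric, with a smooth positive density, and with $\E|X_1|^p<\infty$ for some $p>0$.
\end{enumerate}
In particular, if $\sigma(0)\neq0$, then \eqref{eq_identity} characterizes the strictly $\alpha$-stable laws if and only if \eqref{eq_Z} holds.
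\end{theorem}

\begin{example}
For $n=2$ and constant $R$, we have $\sigma(s)=1-P_1^s-P_2^s$. Condition \eqref{eq_Z} says that $\log P_1/\log P_2$ is irrational. This is the classical condition that excludes the semistable laws \cite{KLR,RL}.
\end{example}

\subsection{Preliminaries}

Put $\phi(u)=\psi(u^{1/\alpha})$ and $h(u)=1-\phi(u)$ for $u\ge0$, and define
\[
Tf(u)=-\sum_{\nu\neq\one}c_\nu\E\prod_{B\in\nu}f(uP_B).
\]
The operator $T$ commutes with dilations, and $T1=1$. Since $\sum_{B\in\nu}P_B=1$,
\begin{equation}\label{eq_gauge}
T(e^{-\lambda u}f)=e^{-\lambda u}\,Tf,\qquad\lambda\in\C.
\end{equation}
Define a finite signed measure $\mu$ and a finite measure $\Lambda\ge|\mu|$ on $(0,1)$ by
\[
\int f\dd\mu=-\sum_{\nu\ne\one}c_\nu\sum_{B\in\nu}\E f(P_B),\qquad
\int f\dd\Lambda=\sum_{\nu\ne\one}|c_\nu|\sum_{B\in\nu}\E f(P_B).
\]
Write $\Lambda_b=\int x^b\,\Lambda(\mathrm{d}x)$, so that $\Lambda_b\to0$ as $b\to\infty$. The linearization of $f-Tf$ at the constant $1$ is
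\[
Lf(u)=f(u)-\int f(ux)\,\mu(\mathrm{d}x).
\]
We have $Lu^s=\sigma(s)u^s$ and $|\sigma(s)-1|\le\Lambda_{\re s}$. The letter $C$ denotes constants that may change from line to line.

\begin{lemma}\label{lem_reduction}
For admissible $R$, the identity \eqref{eq_identity} is equivalent to $\phi=T\phi$. Every solution satisfies
\begin{equation}\label{eq_quadratic}
|Lh(u)|\le n\int|h(ux)|^2\,\Lambda(\mathrm{d}x),\qquad u>0.
\end{equation}
\end{lemma}

\begin{proof}
Let $F=\phi-T\phi$, a bounded continuous function. By conjugation it suffices to consider $t\ge0$ in \eqref{eq_identity}, which then says that $\E F(u\|R\|^\alpha)=0$ for all $u\geq0$. In the variable $\log u$ this is a convolution equation. After a further convolution with a normal density, its kernel is integrable and has a Fourier transform without zeros. Wiener's Tauberian theorem gives $F=0$. The converse is immediate.

If $|z_j|\le1$ for $j\le k\le n$, then the identity $1-\prod_jz_j=\sum_j(1-z_j)\prod_{l<j}z_l$ gives
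\[
\Big|\prod_jz_j-1+\sum_j(1-z_j)\Big|\le\sum_{l<j}|1-z_l|\,|1-z_j|\le n\sum_j|1-z_j|^2.
\]
Applying this to each product in $T\phi$ yields \eqref{eq_quadratic}.
\end{proof}

The next lemma supplies the regularity that we have not assumed.

\begin{lemma}\label{lem_moments}
Suppose that $\sigma$ has no zero in $(0,1)$. Consider a solution, and assume either that $\sigma(0)\neq0$ or that $\E|X_1|^p<\infty$ for some $p>0$. Then $h(u)=O(u^b)$ as $u\downarrow0$, for every $b<1$.
\end{lemma}

\begin{proof}
We may assume that $\Prob(X_1\ne0)>0$. With $Z$ standard normal, let
\[
g(u)=\E\re h(u|Z|^\alpha)=\E\big[1-\exp(-u^{2/\alpha}X_1^2/2)\big],\qquad u>0.
\]
This function is positive, nondecreasing, and at most $1$. Let $\beta$ be the supremum of all $b\ge0$ such that $g(u)=O(u^b)$ as $u\downarrow0$. We first prove that $\beta\ge1$.

Suppose that $\beta<1$. Then $\E X_1^2=\infty$, so $u^{2/\alpha}=o(g(u))$ by Fatou's lemma. For $K>0$, splitting at $|X_1|=K$ and using the Cauchy--Schwarz inequality gives
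\[
|h(u)|^2\le2K^2u^{2/\alpha}+4\Prob(|X_1|>K)\re h(u).
\]
Since $Lg(u)=\E\re(Lh)(u|Z|^\alpha)$, we obtain from \eqref{eq_quadratic} that
\[
|Lg(u)|\le n\Lambda_0\big[2K^2u^{2/\alpha}+4\Prob(|X_1|>K)g(u)\big].
\]
As $K$ is arbitrary,
\begin{equation}\label{eq_Lg}
Lg(u)=o(g(u)),\qquad u\downarrow0.
\end{equation}

Suppose that $\beta=0$. For each integer $k\ge2$ we then have $\limsup_{u\downarrow0}g(u/k)/g(u)=1$, since otherwise iteration would give $\beta>0$. Choose $u_k<1/k$ with $g(u_k/k)/g(u_k)>1-1/k$. By monotonicity, $g(u_kx)/g(u_k)\to1$ boundedly for $x\in(0,1)$. Thus $Lg(u_k)/g(u_k)\to\sigma(0)$, and \eqref{eq_Lg} gives $\sigma(0)=0$. Also $g(u)\le u^{p/\alpha}\E|X_1|^p$ for $0<p\le2$, so all these moments are infinite. This contradicts the hypothesis.

Suppose next that $0<\beta<1$, and put $\eta=|\sigma(\beta)|/3>0$. Choose $\eps\in(0,\beta)$ with $\Lambda_{\beta-\eps}-\Lambda_{\beta+\eps}\le\eta$. For $M>0$ let
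\[
\omega(u)=\min\{u^{-\beta-\eps},Mu^{-\beta+\eps}\},\qquad I=\int_0^\infty g(u)\omega(u)\frac{\mathrm{d}u}u<\infty.
\]
For $0<x<1$ we have $x^{\beta+\eps}\le\omega(u/x)/\omega(u)\le x^{\beta-\eps}$. A change of variables therefore gives
\[
\Big|\int_0^\infty Lg(u)\,\omega(u)\frac{\mathrm{d}u}u-\sigma(\beta)I\Big|\le\eta I.
\]
By \eqref{eq_Lg}, $|Lg|\le\eta g$ on some interval $(0,u_0)$, and $Lg$ is bounded. Hence the integral in the last display has modulus at most $\eta I+C$, where $C$ does not depend on $M$. It follows that $\eta I\le C$. Letting $M\to\infty$ gives $\int_0^\infty g(u)u^{-\beta-\eps-1}\dd u<\infty$. By monotonicity $g(u)=O(u^{\beta+\eps})$, a contradiction.

Thus $\beta\ge1$. Since $(1-e^{-1/2})\Prob(|X_1|>y)\le g(y^{-\alpha})$, we have $\E|X_1|^p<\infty$ for all $0<p<\alpha$. If $\alpha\le1$, the lemma follows from $|1-\psi(t)|\le2\E|tX_1|^p$. If $1<p<\alpha$, then
\[
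h(u)=-\ii(\E X_1)u^{1/\alpha}+O(u^{p/\alpha}).
\]
Substituting into \eqref{eq_quadratic} gives $\sigma(1/\alpha)\E X_1=0$. Hence $\E X_1=0$, and the lemma follows in this case also.
\end{proof}

For a bounded measurable function $f$ on $(0,1]$, define
\[
\|f\|_b^2=\int_0^1|f(u)|^2u^{-2b-1}\dd u,\qquad\ord f=\sup\{b:\|f\|_b<\infty\}.
\]
The Mellin transform $\hat f(s)=\int_0^1f(u)u^{-s-1}\dd u$ is holomorphic for $\re s<\ord f$. For $b\ge0$, Minkowski's inequality gives
\begin{equation}\label{eq_Minkowski}
\Big\|\int|f(x\,\cdot)|\,\Lambda(\mathrm{d}x)\Big\|_b\le\Lambda_b\|f\|_b.
\end{equation}
Zeros of $\sigma$ may lie arbitrarily close to the line $\re s=1$ even when \eqref{eq_Z} holds. The following lemma allows us to cross that line without a bound on $1/\sigma$.

\begin{lemma}\label{lem_division}
Let $\ord f>0$ and $0<\gamma\le\ord Lf$. Then $\hat f$ continues meromorphically to $\re s<\gamma$, and $\sigma\hat f$ is holomorphic for $0<\re s<\gamma$. If the continuation has no poles, then $\ord f\ge\gamma$.
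\end{lemma}

\begin{proof}
Extend $f$ by zero to $(1,\infty)$. Then $Lf$ is bounded on $(0,\infty)$ and is unchanged on $(0,1]$. Hence $N(s)=\int_0^\infty Lf(u)u^{-s-1}\dd u$ is holomorphic for $0<\re s<\gamma$. By Plancherel's theorem, $\int_\R|N(x+\ii\tau)|^2\dd\tau$ is locally bounded for $x\in(0,\gamma)$. By Fubini's theorem, $N=\sigma\hat f$ when $\re s$ is small and positive. This gives the continuation.

Assume that it has no poles. Fix $0<a<b<\gamma$ with $a<\ord f$, and fix $r>0$ with $[a-2r,b+2r]\subset(0,\gamma)$. We claim that, for some $\eta>0$, each $z$ with $a\le\re z\le b$ is the center of a circle of radius at most $r$ on which $|\sigma|\ge\eta$. Otherwise, choose $z_k$ for which this fails with $\eta=1/k$. The functions $\sigma(z_k+\zeta)$ are uniformly bounded for $\re\zeta>-2r$, so a subsequence converges locally uniformly. The limit tends to $1$ as $\re\zeta\to\infty$, because $|\sigma(s)-1|\le\Lambda_{\re s}$. It therefore has no zero on some circle $|\zeta|=r'\le r$, contrary to the choice of $z_k$.

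By the maximum principle for $\hat f$ and the subharmonicity of $|N|^2$,
\[
|\hat f(z)|^2\le\eta^{-2}\max_{|\zeta|\le r}|N(z+\zeta)|^2\le C\iint_{x^2+y^2\le4r^2}|N(z+x+\ii y)|^2\dd x\dd y.
\]
Consequently $\int_\R|\hat f(x+\ii\tau)|^2\dd\tau$ is bounded for $a\le x\le b$. For $x\le a$ it equals $2\pi\|f\|_x^2\le2\pi\|f\|_a^2$. Thus $\hat f$ belongs to the Hardy space $H^2$ of the half-plane $\re s<b$. The Paley--Wiener theorem and the uniqueness of Laplace transforms give $\|f\|_b<\infty$. Now let $b\uparrow\gamma$.
\end{proof}

\begin{lemma}\label{lem_unique}
Let $\gamma\ge1$, and suppose that $\sigma$ has no zero with $\re s>\gamma$. Consider a solution with $h(u)=O(u^{1/2})$, and let $d(u)=\phi(u)-e^{-\lambda u}$, where $\lambda\in\C$. If $\ord d\ge\gamma$, then $\hat d$ continues meromorphically across the line $\re s=\gamma$. If, moreover, it has no pole on that line, then $d=0$ on $(0,\infty)$.
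\end{lemma}

\begin{proof}
Both $\phi$ and $e^{-\lambda u}$ are fixed by $T$. Telescoping the products gives
\begin{equation}\label{eq_telescope}
d(u)=-\sum_{\nu\ne\one}c_\nu\sum_{B\in\nu}\E\big[d(uP_B)\pi_{\nu,B}(u)\big],
\end{equation}
where $\pi_{\nu,B}(u)$ is a product of fewer than $n$ values of these two functions at points of $(0,u]$. Thus $|\pi_{\nu,B}(u)-1|\le Cu^{1/2}$ for $u\le1$, and
\[
|Ld(u)|\le Cu^{1/2}\int|d(ux)|\,\Lambda(\mathrm{d}x),\qquad u\le1.
\]
By \eqref{eq_Minkowski}, $\ord Ld\ge\ord d+\frac12$. Lemma \ref{lem_division} continues $\hat d$ to $\re s<\ord d+\frac12$, with poles possible only on the line $\re s=\gamma$. If there are none, the same lemma gives $\ord d\ge\ord d+\frac12$, that is, $\ord d=\infty$.

Fix $a\geq1$, and now compute $\|d\|_b$ over $(0,a]$. It is finite for every $b$, and \eqref{eq_Minkowski} remains valid. The factors $\pi_{\nu,B}$ are bounded on $(0,a]$, so \eqref{eq_telescope} gives $\|d\|_b\le C\Lambda_b\|d\|_b$, with $C$ independent of $b$. Taking $b$ large shows that $d=0$ on $(0,a]$.
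\end{proof}

We turn to the construction of further solutions. Let
\[
S=\{u\in\C\setminus\{0\}:|\arg u|<\pi/3\},
\]
so that $\re u\ge|u|/2$ on $S$. Powers and logarithms on $S$ take their principal values. A function on $S$ is called \emph{real} if it is real on $(0,\infty)$.

\begin{lemma}\label{lem_construct}
Let $\sigma(s_0)=0$, with $\rho=\re s_0>0$, and let $v(u)=\frac12(u^{s_0}+u^{\bar s_0})$. Alternatively, if $\sigma'(1)=0$, let $s_0=\rho=1$ and $v(u)=-u\log u$. For all small $\eps>0$ there is a real holomorphic function $\phi_\eps$ on $S$ such that $T\phi_\eps=\phi_\eps$ and
\begin{equation}\label{eq_phi_eps}
\big|\phi_\eps(u)-e^{-u}\big(1-v(\eps u)\big)\big|\le C|\eps u|^{3\rho/2}e^{-|u|/8},\qquad u\in S,
\end{equation}
where $C$ does not depend on $\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: an approximate solution.} For $k\ge1$, let $V_k$ be the space of real functions of the form
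\[
\sum_{j=0}^ku^{js_0+(k-j)\bar s_0}q_j(\log u),
\]
where the $q_j$ are polynomials. For $\re s>0$ and a polynomial $q$,
\[
L\big[u^sq(\log u)\big]=u^s\sum_{l\ge0}\frac{\sigma^{(l)}(s)}{l!}q^{(l)}(\log u).
\]
Some $\sigma^{(l)}(s)$ is non-zero, so the sum on the right can be made equal to any polynomial in $\log u$. Since $L$ commutes with $f(u)\mapsto\overline{f(\bar u)}$, it maps $V_k$ onto $V_k$. Also $v\in V_1$ and $Lv=0$.

Fix $b\ge2\rho$ with $3^n\Lambda_b\le\frac12$, and an integer $K$ with $(K+1)\rho>b$. Let $\Phi=1+v_1+\cdots+v_K$, with $v_k\in V_k$. Expand the products in $T\Phi$ and collect terms according to the sum of the indices. This gives
\[
\Phi-T\Phi=\sum_{k=1}^{nK}e_k,\qquad e_k\in V_k.
\]
All expectations involved are finite, since $x^s(\log x)^l$ is bounded on $(0,1)$ when $\re s>0$. We have $e_1=Lv_1$, and for $2\le k\le K$ the difference $e_k-Lv_k$ depends only on $v_1,\ldots,v_{k-1}$. Take $v_1=-v$, and choose $v_2,\ldots,v_K$ successively so that $e_1=\cdots=e_K=0$. Then, for some $N$ and all $u\in S$,
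\begin{equation}\label{eq_Phi}
|\Phi-T\Phi|\le C|u|^b(1+|u|)^N,\qquad|\Phi-1+v|\le C|u|^{3\rho/2}(1+|u|)^N.
\end{equation}

\emph{Step 2: a contraction on the whole sector.} Choose $M\ge1$ and $\delta\in(0,1]$ such that
\begin{equation}\label{eq_M}
3^n\Lambda_0\Big(2\E\exp\big(-M\min_mP_m/8\big)+\delta\Big)\le\tfrac12.
\end{equation}
Put $\omega(u)=\min\{1,|u/M|^b\}$ and $\chi_0(u)=e^{-u/2}\Phi(\eps u)$. By \eqref{eq_gauge} and \eqref{eq_Phi}, for small $\eps$,
\[
|\chi_0(u)|\le2e^{-|u|/8},\qquad|T\chi_0-\chi_0|\le C\eps^b\omega\quad\text{on }S.
\]
Let $\mathcal B$ be the set of real holomorphic functions $\chi$ on $S$ with $|\chi-\chi_0|\le\delta\omega$. It is complete in the metric $\sup_S|\chi-\tilde\chi|/\omega$. For $\chi\in\mathcal B$, the function $T\chi$ is real and holomorphic. If $\chi,\tilde\chi\in\mathcal B$ are at distance $D$, then telescoping gives
\[
|T\chi(u)-T\tilde\chi(u)|\le D\sum_{\nu\ne\one}|c_\nu|\sum_{B\in\nu}\E\Big[\omega(uP_B)\prod_{B'\in\nu,\,B'\neq B}\big(2e^{-|u|P_{B'}/8}+\delta\big)\Big].
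\]
For $|u|\le M$ we have $\omega(uP_B)=P_B^b\,\omega(u)$, so the right side is at most $3^n\Lambda_bD\omega(u)\le\frac12D\omega(u)$. For $|u|>M$ we have $\omega(u)=1$, and the same bound follows from \eqref{eq_M}, because each product has at least one factor.

Hence, once $C\eps^b\le\delta/2$, the operator $T$ maps $\mathcal B$ into itself and contracts distances by the factor $\frac12$. Its fixed point $\chi$ satisfies $|\chi-\chi_0|\le2C\eps^b\omega$. By \eqref{eq_gauge}, $\phi_\eps=e^{-u/2}\chi$ is also fixed by $T$. Finally, \eqref{eq_phi_eps} follows from \eqref{eq_Phi} and $\eps^b\omega(u)\le|\eps u|^{3\rho/2}$.
\end{proof}

To prove that $\phi_\eps(|t|^\alpha)$ is a characteristic function, we use the transform
\[
\mathcal I[F](x)=\frac1\pi\re\int_0^\infty e^{\ii t|x|}F(t^\alpha)\dd t.
\]
For real $F$ this is the inverse Fourier transform of $F(|t|^\alpha)$. It is classical \cite{Zolotarev} that the symmetric stable density $f_\alpha=\mathcal I[e^{-u}]$ is continuous, positive, and asymptotic to a positive multiple of $|x|^{-1-\alpha}$. Thus
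\begin{equation}\label{eq_stable_density}
f_\alpha(x)\ge C^{-1}(1+|x|)^{-1-\alpha}.
\end{equation}

\begin{lemma}\label{lem_inversion}
Let $\kappa>0$. If $F$ is holomorphic on $S$ and $|F(u)|\le|u|^\kappa e^{-|u|/8}$, then
\[
|\mathcal I[F](x)|\le C(1+|x|)^{-1-\alpha\kappa},
\]
where $C$ depends only on $\alpha$ and $\kappa$. Further, for $0<\kappa\le1$ there are constants $A_\kappa>0$ such that, as $|x|\to\infty$,
\[
\mathcal I[-u^\kappa e^{-u}](x)\sim A_\kappa|x|^{-1-\alpha\kappa},\qquad
\mathcal I[e^{-u}u\log u](x)\sim\alpha A_1|x|^{-1-\alpha}\log|x|.
\]
\end{lemma}

\begin{proof}
Rotate the path of integration to the ray $\arg t=\pi/8$. On this ray $t^\alpha\in S$ and $|e^{\ii t|x|}|=e^{-|tx|\sin(\pi/8)}$, which gives the bound. For the asymptotic formulas, substitute $t=y/|x|$ and use dominated convergence. The integral of $e^{\ii y}y^{a}$ along the ray is $\Gamma(a+1)e^{\ii\pi(a+1)/2}$, so $A_\kappa=\pi^{-1}\Gamma(1+\alpha\kappa)\sin(\pi\alpha\kappa/2)>0$.
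\end{proof}

\subsection{Proof of Theorem \ref{thm_criterion}}

\noindent\textbf{Proof of (i)}: Apply Lemma \ref{lem_reduction}, and \eqref{eq_gauge} with $f=1$. \qed

\medskip
\noindent\textbf{Proof of (ii)}: By Lemma \ref{lem_moments} and \eqref{eq_quadratic}, $\ord h\ge1$ and $\ord Lh\ge2$. By Lemma \ref{lem_division} and \eqref{eq_Z}, $\hat h$ is holomorphic for $\re s<2$, except possibly for a simple pole at $1$. Choose $\lambda\in\C$ so that $\hat h(s)-\lambda/(1-s)$ has no pole. The Mellin transform of $u$ is $1/(1-s)$, and
\[
d(u):=\phi(u)-e^{-\lambda u}=\lambda u-h(u)+O(u^2).
\]
Hence $\ord d\ge1$, and $\hat d$ is holomorphic for $\re s<2$. Lemma \ref{lem_unique}, with $\gamma=1$, gives $\phi(u)=e^{-\lambda u}$. \qed

\medskip
\noindent\textbf{Proof of (iii)}: At least one of the following holds:
\begin{enumerate}[label=(\alph*),nosep]
\item $\sigma$ has a zero $s_0\neq1$ with $\re s_0\ge1$;
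\item $\sigma$ has a zero $s_0\in(0,1)$;
\item $\sigma'(1)=0$.
\end{enumerate}
Take the corresponding $v$ and $\phi_\eps$ from Lemma \ref{lem_construct}, and let $f=\mathcal I[\phi_\eps]$. By \eqref{eq_phi_eps} and Lemma \ref{lem_inversion},
\begin{equation}\label{eq_density}
f(x)=f_\alpha(x)+\mathcal I[-e^{-u}v(\eps u)](x)+O\big(\eps^{3\rho/2}(1+|x|)^{-1-3\alpha\rho/2}\big),
\end{equation}
uniformly in $x$ and in small $\eps$. We show that $f>0$ when $\eps$ is small.

In case (a), the last two terms are $O(\eps(1+|x|)^{-1-\alpha})$, and \eqref{eq_stable_density} applies.

In case (b), the middle term is $\eps^\rho\mathcal I[-u^\rho e^{-u}]$. There is an $x_0\geq1$, independent of $\eps$, such that this is at least $\frac12A_\rho\eps^\rho|x|^{-1-\alpha\rho}$ for $|x|\ge x_0$. In that range it dominates the last term. For $|x|\le x_0$, both terms tend uniformly to zero with $\eps$, while $f_\alpha$ is bounded below.

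In case (c), the middle term is
\[
\eps\,\mathcal I[e^{-u}u\log u](x)+O\big(\eps|\log\eps|(1+|x|)^{-1-\alpha}\big).
\]
The first summand is positive outside a fixed compact set and is $O(\eps)$ on that set. The second summand and the last term of \eqref{eq_density} are absorbed by \eqref{eq_stable_density}.

In each case $f$ is even and positive, and $f(x)=O(|x|^{-1-\kappa})$ for some $\kappa>0$. It is smooth because $\phi_\eps$ decays exponentially. Since $\phi_\eps(0+)=1$, Fourier inversion shows that $f$ is a probability density with characteristic function $\phi_\eps(|t|^\alpha)$. By Lemma \ref{lem_reduction}, this law is a solution.

If it were strictly $\alpha$-stable, then \eqref{eq_phi_eps} would give, for some $\lambda$,
\[
1-e^{(1-\lambda)u}=v(\eps u)+O(u^{3\rho/2}),\qquad u\downarrow0.
\]
The left side is either identically zero or asymptotic to a non-zero multiple of $u$. In cases (a) and (b), the right side is $(\eps u)^\rho[\cos((\im s_0)\log(\eps u))+o(1)]$ with $s_0\ne1$. In case (c), it is asymptotic to $-\eps u\log u$. In every case we have a contradiction. \qed

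\section{Fractional partitions}\label{sec_fractional}

In this section $A$ ranges over the non-empty proper subsets of $\{1,\ldots,n\}$. Define the \emph{block weights}
\[
w_A=-\sum_{\nu\in\Pi_n:\,A\in\nu}c_\nu.
\]
Each index $m$ lies in exactly one block of each partition. Hence, by \eqref{eq_c} and \eqref{eq_symbol},
\begin{equation}\label{eq_w}
\sum_{A\ni m}w_A=1\quad(1\le m\le n),\qquad\sigma(s)=1-\sum_Aw_A\E P_A^s.
\end{equation}
Nonnegative weights that satisfy the first equation are said to form a \emph{fractional partition}; see, e.g., \cite{MT}.

We call a constant vector $R$ \emph{generic} if the $2^n-2$ numbers $\log P_A$ are linearly independent over the rationals. Lebesgue-almost every vector is generic. Indeed, put $y_m=|R_m|^\alpha$. The sums of the $y_m$ over distinct non-empty subsets are non-proportional linear forms. By unique factorization, each of the countably many non-trivial relations $\prod_AP_A^{k_A}=1$, with integer exponents, therefore confines $y$ to the zero set of a non-zero polynomial.

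\begin{theorem}\label{thm_fractional}
Let $0<\alpha<2$, and let \eqref{eq_c} hold. The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item The block weights form a fractional partition; that is, all $w_A\ge0$.
\item The identity \eqref{eq_identity} characterizes the strictly $\alpha$-stable laws for every generic constant $R$.
\item It does so for at least one generic constant $R$.
\item It does so whenever $|R_1|^\alpha,\ldots,|R_n|^\alpha$ are independent gamma variables with arbitrary shapes and a common scale.
\end{enumerate}
Suppose that these conditions hold, and let $R$ be any admissible vector. Then \eqref{eq_identity} fails to characterize the strictly $\alpha$-stable laws if and only if, for some $q\in(0,1)$,
\begin{equation}\label{eq_lattice}
P_A\in\{q,q^2,q^3,\ldots\}\quad\text{almost surely, for every $A$ with $w_A>0$.}
\end{equation}
\end{theorem}

\begin{example}
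The normalized coefficients of the conjugate cumulant are
\[
c_\nu=\frac{(-1)^{|\nu|-1}}{(n-1)!}\prod_{B\in\nu}(|B|-1)!.
\]
By \cite[Lemma 3.5]{BR}, $w_A=1/(n-1)$ if $|A|=n-1$, and $w_A=0$ otherwise. Thus the weights are nonnegative although the $c_\nu$ alternate in sign. For admissible $R$, the stable analog of \cite[Theorem 3.2]{BR} therefore holds, with no condition on $X_1$, if and only if $1-P_1,\ldots,1-P_n$ are not almost surely integer powers of one constant. In \eqref{eq_112} these numbers are $\frac34,\frac34,\frac12$, and in \eqref{eq_111} they all equal $\frac23$. This proves the statements made about those equations.
\end{example}

\begin{example}
Let $n=3$, $c_{123}=c_{12|3}=1$, $c_{1|2|3}=-2$, and $c_\nu=0$ otherwise. For constant $R$,
\[
\sigma(s)=\big(1-P_1^s-P_2^s-P_3^s\big)+\big((P_1+P_2)^s-P_1^s-P_2^s\big).
\]
For $s\ge0$ each bracket has the sign of $s-1$, and each has a positive derivative at $1$. So the real zeros of $\sigma$ show no obstruction. However, $w_{\{1,2\}}=-1$, and the characterization fails for every generic $R$.
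\end{example}

\subsection{Preliminaries}

The next lemma is a standard application of Kronecker's theorem to exponential sums.

\begin{lemma}\label{lem_Kronecker}
Let $R$ be a generic constant vector, and let $s^*$ be the real root of $\sum_A|w_A|P_A^s=1$. Then $s^*$ is the supremum of the real parts of the zeros of $\sigma$. If some $w_A<0$, then $s^*>1$.
\end{lemma}

\begin{proof}
The sum $\sum_A|w_A|P_A^s$ decreases strictly to zero, and $\sum_Aw_AP_A=1$. Hence $s^*\ge1$, with strict inequality if some $w_A<0$. For $\re s>s^*$ we have $|1-\sigma(s)|<1$, so there are no zeros there.

By Kronecker's theorem, there are real numbers $\tau_k$ such that $P_A^{\ii\tau_k}\to\operatorname{sgn}w_A$ whenever $w_A\neq0$. Then $\sigma(s+\ii\tau_k)\to1-\sum_A|w_A|P_A^s$ locally uniformly. By Hurwitz's theorem, $\sigma$ has zeros whose real parts tend to $s^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_fractional}}

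Assume (i), and let $R$ be admissible. By \eqref{eq_w}, $\sigma$ is strictly increasing on $[0,\infty)$, with $\sigma(1)=0$ and $\sigma'(1)>0$. In particular, $\sigma(0)\neq0$. For $\re s>1$ we have $|1-\sigma(s)|<1$. For real $\tau\ne0$,
\[
\re\sigma(1+\ii\tau)=\sum_Aw_A\E\big[P_A\big(1-\cos(\tau\log P_A)\big)\big],
\]
so $\sigma(1+\ii\tau)=0$ if and only if \eqref{eq_lattice} holds with $q=e^{-2\pi/|\tau|}$. Theorem \ref{thm_criterion} now gives the last assertion.

By \eqref{eq_w}, at least two sets have positive weight, so \eqref{eq_lattice} fails for generic constant $R$. It also fails in the gamma case, where each $P_A$ has a density. Thus (i) implies (ii) and (iv). Clearly (ii) implies (iii).

Now suppose that some $w_A<0$. By Lemma \ref{lem_Kronecker}, the symbol of each generic constant vector has a zero with $\re s>1$. Hence (iii) fails, by Theorem \ref{thm_criterion}(iii). Fix one such vector, with $P=(p_1,\ldots,p_n)$ and symbol $\sigma$. Let $\sigma_N$ be the symbol for gamma variables with shapes $Np_1,\ldots,Np_n$. As $N\to\infty$, the corresponding Dirichlet vector converges in probability to $(p_1,\ldots,p_n)$. The $\sigma_N$ are uniformly bounded, so $\sigma_N\to\sigma$ locally uniformly for $\re s>0$, by Vitali's theorem. By Hurwitz's theorem, $\sigma_N$ has a zero with $\re s>1$ when $N$ is large. Therefore (iv) fails. \qed

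\section{The cumulant identity and contaminated stable distributions}\label{sec_cumulant}

For the cumulant coefficients $c_\nu=(-1)^{|\nu|-1}(|\nu|-1)!$, we have $w_A=(-1)^{n-|A|-1}$, by \cite[Lemma 2.4]{BR}. If $n\ge3$, some weights are negative, and we ask how much information at the origin restores the characterization.

For $\gamma\ge1$, say that a law has \emph{contact of order $\gamma$} if, for some $\lambda\in\C$,
\[
\psi(t)=\exp(-\lambda t^\alpha)+o(t^{\alpha\gamma}),\qquad t\downarrow0.
\]
The initial conditions in \cite[Theorem 2.1]{BR} amount to contact of order $n-1$, with $\alpha=2$.

\begin{theorem}\label{thm_contact}
Let $0<\alpha<2$ and $\gamma\ge1$, let \eqref{eq_c} hold, and let $R$ be admissible. All solutions with contact of order $\gamma$ are strictly $\alpha$-stable if and only if $\sigma$ has no zero with $\re s>\gamma$. For the cumulant coefficients, this condition takes the following forms.
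\begin{enumerate}[label=(\roman*),nosep]
\item If the $|R_m|^\alpha$ are independent standard exponential variables, it is $\gamma\ge n-1$.
\item If $R$ is constant and generic, it is $\gamma\ge s^*$, where $\sum_AP_A^{s^*}=1$, the sum being over the non-empty proper subsets. Moreover, $s^*>(n-1)\log n$.
\end{enumerate}
\end{theorem}

Thus, for $n\ge3$, contact of order $n-1$ suffices in case (i) and never suffices in case (ii).

In the exponential case, a related family of identities can be solved with no condition at the origin. Its coefficients are those of the Frobenius identity for sums of $k$ multiplicative functions; see \cite{BuR}.

\begin{theorem}\label{thm_mixture}
Let $0<\alpha<2$, and let the $|R_m|^\alpha$ be independent standard exponential variables. For an integer $k$ with $1\le k<n$, let
\[
c_\nu=\frac{(-k)^{|\nu|-1}}{(n-1)!}\prod_{B\in\nu}(|B|-1)!.
\]
A characteristic function $\psi$ satisfies \eqref{eq_identity} if and only if, for some $\lambda_1,\ldots,\lambda_k\in\C$,
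\[
\psi(t)=\frac1k\sum_{j=1}^k\exp(-\lambda_jt^\alpha),\qquad t\ge0.
\]
\end{theorem}

\begin{example}
The solutions include all equal-weight mixtures of $k$ strictly $\alpha$-stable laws, although we do not assert that each summand must itself be a characteristic function. For $n=3$ and $k=2$, the $c_\nu$ are the cumulant coefficients. This gives a stable counterpart of the case $n=3$ of \cite[Theorem 4.1]{BR}.
\end{example}

\subsection{Proof of Theorem \ref{thm_contact}}

Suppose that $\sigma$ has a zero with real part $\rho>\gamma$. By \eqref{eq_phi_eps}, the solution constructed from it in the proof of Theorem \ref{thm_criterion}(iii) has $\phi(u)=e^{-u}+O(u^\rho)$. It has contact of order $\gamma$ and is not strictly $\alpha$-stable.

Conversely, suppose that there is no such zero, and consider a solution with $d(u)=\phi(u)-e^{-\lambda u}=o(u^\gamma)$. Then $h(u)=O(u)$ and $\ord d\ge\gamma$. For $\tau\in\R$,
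\[
(\gamma-b)|\hat d(b+\ii\tau)|\le(\gamma-b)\int_0^1|d(u)|u^{-b-1}\dd u\to0,\qquad b\uparrow\gamma.
\]
So $\hat d$ has no pole on the line $\re s=\gamma$, and Lemma \ref{lem_unique} gives $d=0$.

For the cumulant coefficients, $\sigma(s)=\sum_B(-1)^{n-|B|}\E P_B^s$, summed over all non-empty $B\subseteq\{1,\ldots,n\}$. This vanishes at $s=1,\ldots,n-1$, because each monomial in the expansion of $P_B^s$ omits some index and therefore cancels in the alternating sum.

In case (i), the moments of the beta distribution give $\E P_B^s=\prod_{l=|B|}^{n-1}l/(s+l)$. Hence $\sigma(s)\prod_{l=1}^{n-1}(s+l)$ is a monic polynomial of degree $n-1$, and
\[
\sigma(s)=\prod_{l=1}^{n-1}\frac{s-l}{s+l}.
\]
This proves (i). The first part of (ii) is Lemma \ref{lem_Kronecker}. Finally, since $s^*\geq1$, convexity gives
\[
1\ge\sum_{m=1}^n(1-P_m)^{s^*}\ge n(1-1/n)^{s^*},
\]
so $s^*\ge\log n/\log(n/(n-1))>(n-1)\log n$. \qed

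\subsection{Proof of Theorem \ref{thm_mixture}}

Let $H(z)=\int_0^\infty e^{-zu}\phi(u)\dd u$, $z>0$. If $|B|=j$, then $\|R_B\|^\alpha/z$ has density $z^ju^{j-1}e^{-zu}/(j-1)!$, so
\[
(j-1)!\,\E\phi(\|R_B\|^\alpha/z)=(-1)^{j-1}z^jH^{(j-1)}(z).
\]
Distinct blocks are independent. Setting $t^\alpha=1/z$, we see that \eqref{eq_identity} is equivalent to
\[
\sum_{\nu\in\Pi_n}\prod_{B\in\nu}kH^{(|B|-1)}(z)=0,\qquad z>0.
\]
By Fa\`a di Bruno's formula, the left side is $Q^{(n)}/Q$, where $Q(z)=\exp(k\int_1^zH)$. Thus \eqref{eq_identity} holds if and only if $Q$ is a polynomial of degree less than $n$. The degree must then be $k$, because $zQ'(z)/Q(z)=kzH(z)\to k$ as $z\to\infty$. The condition is therefore that $kH(z)=\sum_{j=1}^k(z+\lambda_j)^{-1}$ for some $\lambda_j\in\C$. The theorem follows from the uniqueness of Laplace transforms. \qed

\section{A counterexample with independent uniform coefficients}\label{sec_uniform}

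By Theorem \ref{thm_fractional}, the identity
\begin{equation}\label{eq_two}
(R_1+R_2)X_1\eqdist R_1X_1+R_2X_2
\end{equation}
characterizes the Cauchy laws, degenerate ones included, when $R_1,R_2$ are independent standard exponential variables. One might expect the same for all independent positive coefficients with densities, since \eqref{eq_lattice} cannot then hold. This is false, so admissibility cannot be omitted from the last assertion of Theorem \ref{thm_fractional}.

\begin{theorem}\label{thm_uniform}
Let $R_1,R_2$ be independent and uniform on $(0,1)$, and let $0<\eta<1$. Then \eqref{eq_two} has a symmetric solution that is not Cauchy, and whose density lies between $1-\eta$ and $1+\eta$ times the standard Cauchy density.
\end{theorem}

\subsection{Proof of Theorem \ref{thm_uniform}}

Let $G(u)=\int_0^u\psi$ and $F(u)=\int_0^uG$. At $u>0$, the characteristic functions of the two sides of \eqref{eq_two} are $(F(2u)-2F(u))/u^2$ and $G(u)^2/u^2$. Both numerators vanish at $0$. Differentiating them shows that \eqref{eq_two} is equivalent to
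\begin{equation}\label{eq_G}
G(2u)=G(u)\big(1+G'(u)\big).
\end{equation}
The standard Cauchy law corresponds to $G_0(u)=1-e^{-u}$.

\smallskip
\emph{Step 1: a family of holomorphic solutions.} By Hadamard's factorization theorem, $2^{s+1}-s-3$ has infinitely many zeros. They satisfy $2^{\re s+1}=|s+3|$, so one of them, $s_0$, has $\rho=\re s_0\ge3$. Put $q=2^\rho\ge8$, so that $|s_0|\le|s_0+3|=2q$. We seek a solution
\[
G_\eps(u)=u\sum_{m=(j,k,l)}a_m\,u^j(\eps u^{s_0})^k(\eps u^{\bar s_0})^l,
\]
where $j,k,l\ge0$, $a_{(0,0,0)}=a_{(0,1,0)}=a_{(0,0,1)}=1$, and $a_{(1,0,0)}=-\frac12$. Write $s=j+ks_0+l\bar s_0$. Since $GG'=\frac12(G^2)'$, equation \eqref{eq_G} holds formally if
\begin{equation}\label{eq_recursion}
(2^{s+1}-s-3)a_m=\frac{s+2}2\sum_{\substack{m'+m''=m\\m',m''\ne0}}a_{m'}a_{m''},\qquad m\neq0.
\end{equation}
When $j+k+l=1$, both sides vanish. When $j+k+l\ge2$, we claim that $|s+3|\le\frac58|2^{s+1}|$. If $r=k+l$ is zero, the ratio is $(j+3)/2^{j+1}\le\frac58$. If $r\ge1$, the ratio is at most $(j+2rq)/(2^{j+1}q^r)$. This is at most $\frac{17}{32}$ for $r=1$, $j\ge1$, and at most $\frac1{256}+\frac14$ for $r\ge2$.

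It follows that $|2^{s+1}-s-3|\ge\frac35|s+3|\ge\frac12|s+2|$. So \eqref{eq_recursion} determines the $a_m$, and $|a_m|\le\sum|a_{m'}||a_{m''}|$. The series $\sum_{m\ne0}a_mz^m$ is thus majorized by the solution of $Y=z_1+z_2+z_3+Y^2$ with $Y(0)=0$, and converges for $|z_1|+|z_2|+|z_3|<\frac14$.

For small $\eps$, the function $G_\eps$ is therefore holomorphic for $u\in S$, $|u|<\frac18$. It is real because $a_{(j,k,l)}=\overline{a_{(j,l,k)}}$. For $\eps=0$ it equals $1-e^{-u}$, whose coefficients satisfy the same recursion. Hence
\begin{equation}\label{eq_D}
D(u):=G_\eps(u)-G_0(u)=\eps u(u^{s_0}+u^{\bar s_0})+O(\eps|u|^{\rho+2})
\end{equation}
in this region. Repeated use of \eqref{eq_G} continues $G_\eps$ to a holomorphic solution on all of $S$, and shows that $G_\eps\to G_0$ locally uniformly on $S$ as $\eps\to0$.

\smallskip
\emph{Step 2: a bound at infinity.} Let $\delta>0$. We claim that, for small $\eps$,
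\begin{equation}\label{eq_Dbound}
|D(u)|\le\delta\min\{1,|u|^2\},\qquad|\arg u|\le\pi/8.
\end{equation}
Let $M\ge400$, $M\le|z|\le2M$, and $|\arg z|\le\pi/8$. For $k\ge0$, let $\Delta_k\subset S$ be the closed disc with center $2^kz$ and radius $2^{k-3}M(1+(2/3)^k)$, and put $\theta_k=\sup_{\Delta_k}|G_\eps-1|$. The disc $\frac12\Delta_{k+1}$ lies inside $\Delta_k$, at distance $M(4/3)^k/24$ from its boundary. By \eqref{eq_G} and Cauchy's estimate,
\[
\theta_{k+1}\le\theta_k+\frac{24}M\Big(\frac34\Big)^k(1+\theta_k)\theta_k.
\]
If $\theta_0\le\frac12$, induction gives $\theta_k\le\theta_0e^{192/M}\le2\theta_0$ for all $k$.

On $\Delta_0$ we have $|G_0-1|\le e^{-M/2}$. Thus, for small $\eps$, $\theta_0\le2e^{-M/2}$ uniformly in $z$. Consequently $|D(u)|\le5e^{-M/2}$ for $|u|\ge M$, $|\arg u|\le\pi/8$. Choose $M$ so that this is at most $\delta$. For $|u|\le M$, the bound \eqref{eq_Dbound} follows from \eqref{eq_D} and locally uniform convergence, after decreasing $\eps$.

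\smallskip
\emph{Step 3: positivity.} By \eqref{eq_Dbound} and Cauchy's estimate, $|D'(u)|\le C\min\{|u|,1/|u|\}$ for $|\arg u|\le\pi/16$. Hence $\psi(t)=G_\eps'(|t|)$, with $\psi(0)=1$, is continuous and square-integrable. For almost every $x$, its inverse Fourier transform is
\[
f(x)=\frac1{\pi(1+x^2)}+\frac1\pi\re\int_0^\infty e^{\ii t|x|}D'(t)\dd t,
\]
where the integral is improper. For $x\ne0$, Jordan's lemma shows that it converges and that the path may be rotated to the ray $\arg t=\pi/16$. Integration by parts then turns it into $-\ii|x|\int e^{\ii t|x|}D(t)\dd t$ along that ray. By \eqref{eq_Dbound}, its modulus is at most $C\delta\min\{1,x^{-2}\}$, with an absolute constant $C$.

For small $\delta$, therefore, $f$ satisfies the bounds in the theorem. In particular it is integrable, and its Fourier transform equals $\psi$ everywhere by continuity. So $f$ is a probability density, and its law solves \eqref{eq_two}. If $\psi(t)=e^{-\lambda|t|}$, then $D(u)=O(u^4)$ forces $\lambda=1$ and $D=0$, contrary to \eqref{eq_D}. \qed

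\section{Concluding remarks and open problems}\label{sec_conclusions}

For admissible coefficients, Theorems \ref{thm_fractional} and \ref{thm_contact} decide when the normal characterizations in \cite{BR} extend to the stable laws. Theorem \ref{thm_uniform} shows that they do not extend to arbitrary independent coefficients with densities. We have no criterion when the norm and direction of $R$ are dependent. In that case the invariance \eqref{eq_gauge} is not available, and the behavior of $\psi$ at infinity must be controlled separately.

Two further cases lie outside Theorem \ref{thm_criterion}. One is $c_{\one}=0$, which includes identities of Linnik's type. The other arises when \eqref{eq_Z} holds and $\sigma(0)=0$; there we have not excluded solutions that have no finite moment of positive order.

Finally, when \eqref{eq_Z} fails we have constructed solutions near a symmetric stable law. It would be of interest to describe all of them, even for the single equation \eqref{eq_111}.

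\end{document}
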